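# QuadRank: A Setwise Approach for Learning Item Embeddings from Four Clicks per User under Unknown Smooth Increasing Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative ranking from implicit feedback often has many users but few clicks per user. Guarantees for nonlinear factor models typically need growing user histories, or a known link function and a restricted user population. In this paper, we remove these requirements in the exponential race model behind SetRank. Every user has an unknown embedding and an individual unknown link. We assume that the rank $r\ge2$ is fixed, the links are uniformly smooth with values and slopes bounded away from zero, the items fill a convex body, and the user directions are irreducible. We propose a polynomial-time estimator, QuadRank, which needs only four clicks from each user's bounded history. With $M$ items and $N\le M^{3-2\theta}$ users, for fixed $\theta\in(0,1/2]$, it recovers the item embeddings up to an affine map with error $O_{\mathbb P}(\sqrt{M/N})$. This rate is optimal even if the users and links are known. The number four is also optimal: with three clicks and unknown links, the worst-case error stays constant for $N$ up to a constant multiple of $M^2$.

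## 1 Introduction

Recommender systems commonly score item $a$ for user $i$ by an inner product $u_i^\top v_a$ and learn the factors from clicks. Pairwise (Rendle et al. 2009), listwise (Wu, Hsieh, and Sharpnack 2018) and setwise approaches all follow this plan. The setwise approach SetRank (Wang et al. 2020) passes the scores through a positive increasing link $\phi$, and states an excess risk bound proportional to $\sqrt{M/N}$. Its experiments use at most ten training clicks per user and a link chosen for convenience.

This raises a basic question: can more users compensate for short histories when nobody knows the true link? A bounded history cannot determine an individual $u_i$, even if the items are known. What more users might determine is the shared item embedding. However, each new user brings new unknowns, which is the incidental parameter problem of Neyman and Scott (1948).

One family of earlier approaches estimates users and items jointly. It gives nearly optimal rates for logit choice models (Negahban et al. 2018), and reaches polylogarithmic sparsity in generalized factor models (Huang and Gu 2026). These results use a known link and a growing number of observations per user. Ganti, Balzano, and Willett (2015) allow one unknown monotone link shared by all entries, again with growing rows.

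A second family pools moments across users. The closest work is one-sided matrix completion, which recovers item factors from two entries per row (Cao, Liang, and Valiant 2023; see also Zhang et al. 2026). There the observations are linear in the factors. Low-rank co-occurrence matrices can be learned from $O(M)$ samples (Huang et al. 2018), but a nonlinear link generally destroys their low rank. Arora et al. (2016) approximately restore it by taking logarithms, using an exponential link and an isotropic latent distribution.

Our approach uses a property that survives every smooth increasing link: a user's click intensity has the same gradient direction throughout the embedding space. The squared violation of this property is a polynomial of degree four in the intensity. Four clicks therefore give an almost unbiased estimate of it, which can be averaged over users without estimating any of them. Our contributions are as follows.

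- We give a setwise criterion that determines the affine structure of the item space without reference to the links.
- For fixed $r\ge2$, smooth increasing links, well-spread items and irreducible user directions, we turn it into a polynomial-time estimator. Its error is $O_{\mathbb P}(\sqrt{M/N})$ for $N\le M^{3-2\theta}$, with no logarithmic factor.
- We prove that this rate is optimal, and that three clicks per user do not suffice in this class when $N\le cM^2$.

Several ingredients are classical. The direction of the gradient underlies average derivative estimation (Härdle and Stoker 1989), where the coordinates are observed. Recovering coordinates from families of level sets is the subject of web geometry (Blaschke and Bol 1938). We also use the Grothendieck argument of Guédon and Vershynin (2016) and local polynomial regression (Fan and Gijbels 1996).

## 2 Setwise Collaborative Ranking with Unknown Links

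### 2.1 Problem Formulation

Item $a\in[M]$ has an embedding $v_a\in\mathbb R^r$. User $i\in[N]$ has an embedding $u_i$, a link $\phi_i$ and a number of clicks $J_i$. All of these are deterministic. Draw independent exponential variables $Y_{ia}$ with rates $\phi_i(u_i^\top v_a)$. We observe only the unordered set $P_i$ of the $J_i$ items with the smallest $Y_{ia}$.

This is the race in Theorem 1 of Wang et al. (2020), with individual links. We use the race itself and not the product formula stated there. The two differ: for three equal rates and two clicks, they give $1/3$ and $1/4$.

Fix $r\ge2$, an integer $J\ge4$, $\theta\in(0,1/2]$, $B\ge1$, and a convex body $\Omega$ in the unit ball. Put $k=\lceil(14r+24)/\theta\rceil$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $p\wedge q=pq^\top-qp^\top$.

**Assumption 1 (items).** All $v_a$ lie in $\Omega$. Every ball with center in $\Omega$ and radius $\rho\in[M^{-1/(2r)},1]$ contains at least $M\rho^r/B$ of them.

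**Assumption 2 (links).** For every $i$, $|u_i|\le1$. On $[-2,2]$, we have $\phi_i\ge1/B$, $\phi_i'\ge1/B$ and $\|\phi_i\|_{C^k}\le B$.

**Assumption 3 (irreducibility).** Every $r\times r$ matrix $A$ with trace zero satisfies
$$\frac1N\sum_{i}|Au_i\wedge u_i|^2\ge |A|^2/B .$$

For suitable $B$, Assumption 1 holds with high probability for independent items whose density is bounded below on $\Omega$. After rescaling bounded embeddings, Assumption 2 covers the exponential link and SetRank's link $\exp(1/(1+e^{-x}))$.

Assumption 3 says quantitatively that the $u_i$ do not lie in the union of two complementary proper subspaces. Fixed proportions of users along $r+1$ directions in general position are enough. Some such condition is needed: if every $u_i$ is a coordinate vector, the links can absorb a nonlinear change of each coordinate.

An affine change of the item embeddings can be absorbed by the users and links. We therefore use the loss
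$$\ell(\hat V,V)=\min_{A,b}\Big(\frac1M\sum_a|A\hat v_a+b-v_a|^2\Big)^{1/2},\qquad \hat v_a\in\mathbb R^r .$$
The loss is at most 1. For every $|u|\le1$, some affine function of $\hat v_a$ reproduces the ranking scores $u^\top v_a$ with root mean square error at most $\ell$.

### 2.2 QuadRank Optimization Criterion

Define the normalized click intensity of user $i$ by
$$F_i(v)=\frac{\phi_i(u_i^\top v)}{M^{-1}\sum_b\phi_i(u_i^\top v_b)},\qquad f_i(a)=F_i(v_a).$$
On the ball $\mathbb B=\{|v|<2\}$, we have $\nabla F_i(v)=\gamma_i(v)u_i$ with $B^{-2}\le\gamma_i\le B^2$.

Suppose that the items are available in distorted coordinates $y=\Psi(v)$, where $\Psi$ is an unknown diffeomorphism. Let $H_i=F_i\circ\Psi^{-1}$, and let $D_z$ be the Jacobian of $\Psi$ at $\Psi^{-1}(z)$. Then
$$\nabla H_i(z)=\gamma_i(\Psi^{-1}z)\,D_z^{-\top}u_i. \tag{1}$$
Fix a base point $z_0$. The single matrix $A_z=D_z^{-\top}D_{z_0}^\top$ sends $\nabla H_i(z_0)$ to a multiple of $\nabla H_i(z)$ for every user. This motivates the criterion
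$$Q_z(A)=\operatorname*{avg}_i\big|A\nabla H_i(z_0)\wedge\nabla H_i(z)\big|^2. \tag{2}$$

By Assumption 3, $Q_z$ vanishes exactly on the multiples of $A_z$. Now suppose that a map $x$ satisfies $Q_z(Dx(z)^\top)=0$ for all $z$. Then the Jacobian of $D_{z_0}^{-1}x\circ\Psi$ is everywhere a multiple of the identity. For $r\ge2$ this multiple must be constant, so $x\circ\Psi$ is affine. Thus minimizing (2) removes the distortion.

### 2.3 Implementation

Set
$$\delta=\sqrt{M/N},\qquad h=\delta^{\theta/(7r+12)}.$$
For functions on items, write $\langle f,g\rangle=M^{-1}\sum_af(a)g(a)$, with norm $\|\cdot\|$. For $M\times M$ arrays, we normalize by $M^{-2}$.

Split the users at random into three blocks $I_1,I_2,I_3$ of size $n=\lfloor N/3\rfloor$. From each $P_i$, draw a uniformly random ordered tuple $(a_{i1},\dots,a_{i4})$ of distinct items. The tuning constants $c_0,t,n_0$ are fixed in Lemma 2. If any step is undefined, the output is zero.

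**Step 1: anchors.** Form the co-click array
$$\hat K(a,b)=\frac{M^2}{n}\,\#\{i\in I_1:(a_{i1},a_{i2})=(a,b)\}.$$
Let $\tilde K$ be the nearest positive semidefinite array with diagonal at most $B^4$, and denote its rows by $\tilde K_a$.

Draw $n_0$ tuples $(l_0,\dots,l_r)$ of independent uniform items. Keep the first for which the Gram matrix of $\tilde K_{l_j}-\tilde K_{l_0}$, $1\le j\le r$, has all eigenvalues in $[c_0t^2,t^2]$. Define $w:[M]\to\mathbb R^r$ by
$$\mathcal N_j=\{a:\|\tilde K_a-\tilde K_{l_j}\|\le t^2\},\qquad w_j=\frac Mt\Big(\frac{\mathbf 1_{\mathcal N_j}}{|\mathcal N_j|}-\frac{\mathbf 1_{\mathcal N_0}}{|\mathcal N_0|}\Big).$$

**Step 2: distorted coordinates.** For each item, compute
$$\hat y_a=\frac Mn\sum_{i\in I_2}\mathbf 1\{a_{i1}=a\}\,w(a_{i2}).$$

**Step 3: setwise comparisons.** Fix a smooth $\chi:\mathbb R^r\to[0,1]$ that is supported in the unit ball and equals 1 on the ball of radius $1/2$. Let $\mathbf m$ be the vector of monomials of degree less than $k$. For $z\in h^2\mathbb Z^r$, put
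$$\hat\Gamma_z=\frac1M\sum_a(\chi\,\mathbf m\mathbf m^\top)\Big(\frac{\hat y_a-z}h\Big).$$
Call $z$ *active* if $\lambda_{\min}(\hat\Gamma_z)\ge h^{r+1}$, and fix one active point $z_0$.

For active $z$, let $\omega_z(a)\in\mathbb R^r$ consist of the entries of
$$h^{-1}\hat\Gamma_z^{-1}(\chi\mathbf m)\big((\hat y_a-z)/h\big)$$
indexed by the linear monomials. These are the local polynomial weights for a gradient at $z$. Estimate (2) by
$$\hat Q_z(A)=\frac1n\sum_{i\in I_3}\big(A\omega_{z_0}(a_{i1})\wedge\omega_z(a_{i2})\big)\cdot\big(A\omega_{z_0}(a_{i3})\wedge\omega_z(a_{i4})\big),$$
where the dot is the Frobenius product. Let $\hat\Pi_z$ be the projection onto the orthogonal complement of a lowest eigenvector of this quadratic form on $\mathbb R^{r\times r}$.

**Step 4: removing the distortion.** Over the Sobolev space $W^{k,2}(\mathbb R^r;\mathbb R^r)$, solve
$$\hat x=\arg\min_{x:\,Dx(z_0)=I}\ \sum_{z\text{ active}}\big|\hat\Pi_z\big(Dx(z)^\top\big)\big|^2+h^4\delta^2\|x\|_{W^{k,2}}^2. \tag{3}$$
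Output $\hat v_a=\hat x(\hat y_a)$.

Step 1 is a semidefinite program, and additive accuracy $\delta$ in its squared objective suffices. Step 3 examines only grid points within $h$ of some $\hat y_a$. By the representer theorem, (3) is a linear system with $O(r^2)$ unknowns per active point. Hence QuadRank uses polynomially many arithmetic operations and kernel evaluations.

### 2.4 Theoretical Analysis

Our main result bounds the error of QuadRank.

**Theorem 1.** *For every $\eta\in(0,1)$, there are tuning constants and a constant $C$, depending only on $r,J,\theta,B,\Omega,\eta$, with the following property. If Assumptions 1–3 hold, $4\le J_i\le J$ and $N\le M^{3-2\theta}$, then with probability at least $1-\eta$,*
$$\ell(\hat V,V)\le C\sqrt{M/N}.$$

Estimating derivatives usually slows a rate of convergence. Here the first-order errors of the $\hat y_a$ average out over the items, so the distortion can be estimated more accurately than any single item.

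For the lower bounds, let $\Omega=[-r^{-1/2},r^{-1/2}]^r$, and let $B$ be sufficiently large in terms of $r$ and $\theta$. The first lower bound shows that the unknown users and links cost only a constant factor.

**Theorem 2.** *Let $J_i=J$. There is $c>0$ such that, for all sufficiently large $M,N$ and every estimator, some instance satisfying Assumptions 1–3 has*
$$\mathbb P\big(\ell(\hat V,V)\ge c\min\{1,\sqrt{M/N}\}\big)\ge1/2 .$$
*This holds even if the estimator is given all $u_i$ and $\phi_i$.*

The second shows that the fourth click is needed.

**Theorem 3.** *Let $J_i\le3$. There is $c>0$ such that, for all sufficiently large $M,N$ with $N\le cM^2$ and every estimator, some instance satisfying Assumptions 1–3 has*
$$\mathbb P\big(\ell(\hat V,V)\ge c\big)\ge1/3 .$$

Thus, with $N\approx cM^2$ users, the minimax error is of order $1$ with three clicks and of order $M^{-1/2}$ with four. Theorem 3 relies on the links being unknown, and does not rule out fewer clicks for a known link. All proofs are in the Appendix.

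## 3 Conclusion

We showed that more users can compensate for short histories even when every user has a different unknown link. Under Assumptions 1–3, four clicks per user give the optimal rate $\sqrt{M/N}$ for $N\le M^{3-2\theta}$, while three leave a constant worst-case error for $N\le cM^2$.

The number four does not depend on the rank, but the required smoothness does, and the constants grow rapidly with $r$. We report no experiments and make no claim about the minimizer of the SetRank loss itself. Polynomial dependence on $r$ remains open.

## Appendix

### Proof of Theorem 1

The constants $c,C$ and those in $O(\cdot)$ depend only on the quantities listed in the theorem. We call an event *likely* if it has probability at least $1-\eta/10$ given the preceding steps. Fewer than ten such events are used.

Since $\ell\le1$, we may assume that $\delta$ is below any required constant. The bound $N\le M^{3-2\theta}$ gives $\delta\ge M^{-(1-\theta)}$. Hence $M$ and $N$ are large, and $h\ge M^{-1/(14r+24)}$. We also have
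$$\delta^2+N^{-1/2}+M^{-1}+h^k\le4\delta^{1+\theta},\qquad \delta^\theta=h^{7r+12}. \tag{4}$$

The coefficients of the form in Assumption 3 are averages of bounded numbers. By Chebyshev's inequality for sampling without replacement, it is likely that each block satisfies Assumption 3 with $2B$ in place of $B$. Condition on such a split, and write $\operatorname{avg}_s$ for the average over $I_s$. Taking $A=e'e^\top$ with orthonormal $e,e'$ gives
$$\operatorname{avg}_s(e^\top u_i)^2\ge c\quad\text{for all unit vectors }e. \tag{5}$$

We first show that a user's clicks are almost independent.

**Lemma 1.** *Let $j\le\min\{4,J_i\}$. A uniformly random ordered $j$-tuple of distinct elements of $P_i$ equals a given tuple $(b_1,\dots,b_j)$ of distinct items with probability*
$$(1+O(1/M))\prod_{s\le j}\frac{f_i(b_s)}M .$$
*In particular, its law is within $O(1/M)$ in total variation of the product law.*

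*Proof.* By memorylessness, the race draws items without replacement with weights $f_i$. The tuple consists of the items at $j$ random positions among the first $J_i$. Condition on these positions.

At each selected position, the required item is drawn, if still available, with conditional probability $(1+O(1/M))f_i(b_s)/M$. At each other position, all required items are avoided with conditional probability $1-O(1/M)$. Multiplying at most $J$ factors gives the formula. Under the product law, a repeated item has probability $O(1/M)$. ∎

Next, we show that the anchors give a global coordinate system. Define
$$\Psi(v)=\operatorname{avg}_2\langle w,f_i\rangle F_i(v),\qquad y_a=\Psi(v_a).$$

**Lemma 2.** *For suitable $c_0,t,n_0$, it is likely that $\max_a|w(a)|\le C$, $\|\Psi\|_{C^k(\mathbb B)}\le C$, and $|\Psi(v)-\Psi(v')|\ge c|v-v'|$ on $\mathbb B$.*

*Proof.* Constants in this proof are independent of $t$ until $t$ is fixed. Let $\mathcal K(v)=\operatorname{avg}_1F_i(v)f_i\in\mathbb R^M$, and let $K$ be the array with rows $K_a=\mathcal K(v_a)$. The first two derivatives of $\mathcal K$ are bounded. We claim that
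$$\|\mathcal K(v)-\mathcal K(v')\|\ge c|v-v'|. \tag{6}$$

Let $e=(v-v')/|v-v'|$. By the mean value theorem, entry $a$ of $(\mathcal K(v)-\mathcal K(v'))/|v-v'|$ equals $g(v_a)$, where
$$g=\operatorname{avg}_1\bar\gamma_i\,(e^\top u_i)F_i,\qquad c\le\bar\gamma_i\le C .$$
By (5), $\partial_eg\ge c$, while $|\nabla g|\le C$. Since $\Omega$ contains a ball, $|g|\ge c$ on some ball of constant radius centered in $\Omega$. Assumption 1 now gives (6). Letting $v'\to v$ shows that the singular values of $D\mathcal K$ lie in $[c,C]$.

*Accuracy of $\tilde K$.* For sign vectors $\sigma,\tau$, we have $\langle\hat K,\sigma\tau^\top\rangle=\operatorname{avg}_1\sigma(a_{i1})\tau(a_{i2})$. Lemma 1, Hoeffding's inequality and a union bound over $4^M$ pairs give
$$\mathbb E\max_{\sigma,\tau}|\langle\hat K-K,\sigma\tau^\top\rangle|\le C\delta .$$
Grothendieck's inequality states that replacing the products $\sigma_a\tau_b$ by inner products of vectors of norm at most one increases this maximum by at most a universal factor.

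Both $K$ and $\tilde K$ are Gram matrices of vectors of norm at most $B^2$, and $K$ is feasible in Step 1. Therefore
$$\|\tilde K-K\|^2\le2\langle\hat K-K,\tilde K-K\rangle+\delta,\qquad \mathbb E\|\tilde K-K\|^2\le C\delta .$$
Call item $a$ *accurate* if $\|\tilde K_a-K_a\|\le t^2/4$. With probability at least $1-\eta/30$, the fraction of inaccurate items is at most $C\delta/t^4$. We choose $t$ and $n_0$ before the upper bound on $\delta$. So, except with further probability $\eta/30$, all items in the $n_0$ tuples are accurate.

*Some tuple is accepted.* Fix an interior point $p_0$ of $\Omega$, and put $p_j=p_0+c_1te_j$. If each $v_{l_j}$ is within $t^2$ of $p_j$, then
$$\tilde K_{l_j}-\tilde K_{l_0}=c_1t\,\partial_j\mathcal K(p_0)+O(t^2).$$
Choose $c_1$ small and then $c_0$ small. For all sufficiently small $t$, such a tuple is accepted. By Assumption 1, each draw has this form with probability at least $(t^{2r}/B)^{r+1}$. A constant $n_0$ therefore makes the failure probability at most $\eta/30$.

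*The accepted tuple is good.* Let $S$ have rows $(v_{l_j}-v_{l_0})^\top/t$. The upper eigenvalue bound and (6) give $|S|\le C$. Hence
$$\tilde K_{l_j}-\tilde K_{l_0}=D\mathcal K(v_{l_0})(v_{l_j}-v_{l_0})+O(t^2).$$
For small $t$, the lower eigenvalue bound then gives $|S^{-1}|\le C$.

The set $\mathcal N_j$ contains all accurate items within $ct^2$ of $v_{l_j}$, so $|\mathcal N_j|\ge ct^{2r}M$ for small $\delta$. Its accurate members are within $Ct^2$ of $v_{l_j}$ by (6). For small $\delta$, its inaccurate members form a fraction at most $t^2$. Thus, for every user, the mean of $f_i$ over $\mathcal N_j$ is $F_i(v_{l_j})+O(t^2)$. It follows that
$$\langle w,f_i\rangle=\gamma_i(v_{l_0})Su_i+O(t),$$
$$S^{-1}D\Psi(v)=\operatorname{avg}_2\gamma_i(v_{l_0})\gamma_i(v)u_iu_i^\top+O(t).$$
By (5), we can fix $t$ so small that the symmetric part of the last matrix is at least $cI$ on $\mathbb B$. Integrating along segments gives the lower bound for $\Psi$. The bounds on $w$ and $\|\Psi\|_{C^k}$ follow from $|\mathcal N_j|\ge cM$ and Assumption 2. ∎

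Condition on this event, and put $\Omega'=\Psi(\Omega)$. By the inverse function theorem, $\Psi^{-1}$ has bounded derivatives up to order $k$. The image of any ball in $\mathbb B$ of radius $\rho$ contains a ball of radius $c\rho$ about the image of its center. In particular, $H_i$ is defined on a fixed neighborhood of $\Omega'$, with bounded derivatives up to order $k$.

Let $\Delta_a=\hat y_a-y_a$. Lemma 1 gives $\mathbb E\Delta_a=O(1/M)$ and $\operatorname{Var}\hat y_a\le CM/n$. For deterministic matrices $L_a$ with $|L_a|\le1$, the quantity $M^{-1}\sum_aL_a\hat y_a$ is an average of $n$ independent bounded vectors. Using (4), we obtain
$$\mathbb E\|\Delta\|^2\le C\delta^2,\qquad \mathbb E\Big|\frac1M\sum_aL_a\Delta_a\Big|\le C\delta^{1+\theta}. \tag{7}$$
In particular, it is likely that $\|\Delta\|\le C\delta$.

**Lemma 3.** *If $\|\Delta\|\le C\delta$, every grid point within $h/4$ of $\Omega'$ is active, and every active point is within $h$ of $\Omega'$.*

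*Proof.* Define $\Gamma_z$ as $\hat\Gamma_z$ with $y_a$ in place of $\hat y_a$. Since $\chi\mathbf m\mathbf m^\top$ is Lipschitz, for all $z$ we have
$$|\hat\Gamma_z-\Gamma_z|\le C\delta/h\le h^{r+1}/2 .$$
If $z$ is farther than $h$ from $\Omega'$, then $\Gamma_z=0$ and $z$ is inactive.

Now suppose $|z-\Psi(v)|\le h/4$ with $v\in\Omega$. Shrinking a fixed ball of $\Omega$ toward $v$ gives a ball in $\Omega$ of radius $ch$ whose image lies within $3h/8$ of $z$. This image contains a ball of radius $c'h$.

Let $p$ be a polynomial of degree less than $k$ with unit coefficient vector. By equivalence of norms on polynomials, $|p((\Psi(v')-z)/h)|\ge c$ for some $v'$ in the shrunken ball. By Lipschitz continuity, half this bound holds within $c''h$ of $v'$, and the weight $\chi$ equals 1 there. Assumption 1 gives $\lambda_{\min}(\Gamma_z)\ge ch^r$, so $z$ is active. ∎

We now estimate the criterion to an accuracy better than $\delta$. From here on, the average in (2) is over $I_3$. Let $\Pi_z$ be the projection onto the orthogonal complement of $A_z$.

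**Lemma 4.** *Outside two further events of probability at most $\eta/10$ each, $|\hat\Pi_z-\Pi_z|\le Ch^{r+2}\delta$ for all active $z$.*

*Proof.* Let $\mathcal Z$ be the set of grid points within $h$ of $\Omega'$. It has $O(h^{-2r})$ elements and does not depend on the clicks in $I_2$ or $I_3$. For $z\in\mathcal Z$ and $i\in I_3$, let $T$ be the Taylor polynomial of $H_i$ at $z$ of degree $k-1$. Put
$$R_a(y)=(\chi\mathbf m)\Big(\frac{y-z}h\Big)\big(f_i(a)-T(y)\big),\qquad \rho_i(z)=\frac1M\sum_aR_a(\hat y_a).$$

Since $f_i(a)=H_i(y_a)$, we have $|R_a(y_a)|\le Ch^k$. Moreover, $|DR_a|\le C/h$ and $|D^2R_a|\le C/h^2$ on all of $\mathbb R^r$. Hence
$$\rho_i(z)=\frac1M\sum_aDR_a(y_a)\Delta_a+O\big(h^k+h^{-2}\|\Delta\|^2\big).$$
The matrices $DR_a(y_a)$ are deterministic given Step 1. So (4) and (7) give $\mathbb E|\rho_i(z)|\le Ch^{-2}\delta^{1+\theta}$. Summing over $\mathcal Z$ and applying Markov's inequality, it is likely that
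$$\max_{z\in\mathcal Z}\operatorname{avg}_3|\rho_i(z)|\le Ch^{-2r-2}\delta^{1+\theta}. \tag{8}$$

Let $z$ be active, and set $g_i(z)=\langle\omega_z,f_i\rangle$. The weights differentiate polynomials of degree less than $k$ exactly, so $M^{-1}\sum_a\omega_z(a)T(\hat y_a)=\nabla H_i(z)$. Consequently,
$$|g_i(z)-\nabla H_i(z)|\le h^{-r-2}|\rho_i(z)|,\qquad |\omega_z(a)|+|g_i(z)|\le Ch^{-r-2}.$$
Define $\bar Q_z(A)=\operatorname{avg}_3|Ag_i(z_0)\wedge g_i(z)|^2$. Replacing its four factors one at a time and using (8), the coefficients of $\bar Q_z-Q_z$ are at most
$$Ch^{-4(r+2)}h^{-2r-2}\delta^{1+\theta}=Ch^{r+2}\delta .$$

Now condition on the first two blocks. Each coefficient of $\hat Q_z$ is an average of independent variables bounded by $Ch^{-4(r+2)}$. If each user's four clicks followed the product law, its mean would be the corresponding coefficient of $\bar Q_z$. By Lemma 1, its expected absolute deviation from that coefficient is at most $Ch^{-4(r+2)}(N^{-1/2}+M^{-1})$. After summing over active points, it is likely that all coefficients of $\hat Q_z-Q_z$ are $O(h^{r+2}\delta)$.

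Finally, write $A=D_z^{-\top}A'D_{z_0}^\top$. Equation (1) and Assumption 3 for $I_3$ give
$$Q_z(A)\ge c\operatorname{avg}_3|A'u_i\wedge u_i|^2\ge c\operatorname{dist}(A',\mathbb RI)^2\ge c|\Pi_zA|^2 .$$
Also $Q_z(A_z)=0$. Thus zero is a simple eigenvalue of $Q_z$, separated from the others by a constant. The Davis–Kahan inequality bounds the change in its eigenprojection by a constant times the perturbation divided by the gap. This proves the lemma. ∎

*Proof of Theorem 1.* Let $\chi_0$ be a smooth cutoff with compact support in $\mathbb B$ that equals 1 for $|v|\le3/2$. Define
$$x^*(\Psi(v))=\chi_0(v)D_{z_0}v,$$
and set $x^*=0$ outside $\Psi(\mathbb B)$. Then $\|x^*\|_{W^{k,2}}\le C$, and $Dx^*(z)^\top=A_z$ at all active points. In particular, $x^*$ is feasible in (3). By Lemma 4, its objective value is at most
$$Ch^{-2r}(h^{r+2}\delta)^2+Ch^4\delta^2\le Ch^4\delta^2 .$$

The same bound holds for $\hat x$, so $\|\hat x\|_{W^{k,2}}\le C$. By the Sobolev embedding theorem, the derivatives of $\hat x$ up to order $k-r$ are bounded on $\mathbb R^r$. Using Lemma 4 again,
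$$\big|\Pi_z\big(D\hat x(z)^\top\big)\big|\le Ch^2\delta\quad\text{for active }z. \tag{9}$$

Put $\xi=D_{z_0}^{-1}\hat x\circ\Psi$, and write $D\xi=\lambda I+E$ with $E$ of trace zero. By (9), the function $G=E\circ\Psi^{-1}$ is $O(h^2\delta)$ at active points. Its derivatives up to order $q=k-r-1$ are bounded.

Fix $y\in\Omega'$. By Lemma 3, there is a $q\times\dots\times q$ array of active points with spacing $h^2$ within $Ch^2$ of $y$. On this array, the Taylor polynomial of $G$ at $y$ of degree $q-1$ is $O(h^2\delta+h^{2q})$. Tensor-product Lagrange interpolation recovers that polynomial from these values. Therefore
$$|G(y)|+|DG(y)|\le Ch^{-2}(h^2\delta+h^{2q})\le C\delta,$$
where we used $2q-2\ge k$ and (4). Thus $|E|+|DE|\le C\delta$ on $\Omega$.

For any index $j$, choose $l\ne j$, which is possible since $r\ge2$. Equality of mixed derivatives gives
$$\partial_j\lambda=\partial_j(\partial_l\xi_l-E_{ll})=\partial_lE_{lj}-\partial_jE_{ll}=O(\delta).$$
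Since $\Omega$ is convex, two integrations along segments give a scalar $\lambda_0$ and a vector $b$ with
$$D\xi(v)=\lambda_0I+O(\delta),\qquad \xi(v)=\lambda_0v+b+O(\delta)\qquad(v\in\Omega).$$
The constraint in (3) gives $D\xi=I$ at $\Psi^{-1}(z_0)$, which is within $Ch$ of $\Omega$. Hence $\lambda_0=1+O(h)\ge1/2$.

Finally, $\hat x$ is globally Lipschitz, so
$$\hat v_a=D_{z_0}(\lambda_0v_a+b)+O(\delta+|\Delta_a|).$$
The affine map on the right has a bounded inverse. Applying that inverse and using $\|\Delta\|\le C\delta$ gives $\ell(\hat V,V)\le C\delta$. ∎

### Proof of Theorem 2 and Theorem 3

*Proof of Theorem 2.* Take $\phi_i(s)=e^s$, and let the users cycle through $e_1,\dots,e_r$ and $r^{-1/2}\sum_je_j$. A matrix having all these vectors as eigenvectors is scalar, so Assumption 3 holds for large $B$.

Place $\lceil M/2\rceil$ items as evenly as possible on a regular grid in $\Omega$ with spacing of order $M^{-1/r}$. This ensures Assumption 1. Place the other $m=\lfloor M/2\rfloor$ items at $\varepsilon\sigma_ae_1$, where $\sigma$ is uniform on $\{\pm1\}^m$.

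Compared with $\varepsilon=0$, each rate changes by a factor $e^{O(\varepsilon)}$. The same is true for the probability of each ordered $J$-list, and hence of each set. So the KL divergence per user is $O(\varepsilon^2)$, and the mutual information $\mathcal I$ between $\sigma$ and the data is at most $CN\varepsilon^2$.

Fix an output $\hat V$. If $\ell(\hat V,V)\le\varepsilon/4$, the sign of some affine function of $\hat v_a$ agrees with $\sigma_a$ outside at most $M/16\le m/4$ items. By Sauer's lemma, there are at most $(M+1)^{r+1}$ such sign patterns. By Hoeffding's inequality, the prior probability of success is at most
$$p=(M+1)^{r+1}e^{-m/8}.$$
Fano's inequality bounds the success probability of any estimator by $(\mathcal I+\log2)/\log(1/p)$. This is at most $1/2$ when $\varepsilon=c\min\{1,\sqrt{M/N}\}$ with $c$ small and $M$ large. ∎

*Proof of Theorem 3.* Place the items $v_a$ on a regular grid in $\Omega$ with $\lfloor M^{1/r}\rfloor^r$ points, putting the remaining $o(M)$ items at the origin. Let $\psi$ be a smooth diffeomorphism of $\mathbb R$ that equals the identity outside $[-r^{-1/2},r^{-1/2}]$ and is not affine on this interval. Obtain $\tilde v_a$ by applying $\psi$ to each coordinate of $v_a$. Both $V$ and $\tilde V$ satisfy Assumption 1 for large $B$. Let $v_a^\circ$ and $\tilde v_a^\circ$ be the embeddings centered by their means over items.

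Draw users independently from one of the following two populations. Each user has either type with probability $1/2$, and the table gives the rate $f(a)$.

| True embedding | $u$ uniform on the unit sphere | $u$ uniform on $\{\pm e_1,\dots,\pm e_r\}$ |
|---|---|---|
| $V$ | $1+\frac14u^\top v_a^\circ$ | $1+\frac14u^\top\tilde v_a^\circ$ |
| $\tilde V$ | $1+\frac14u^\top\tilde v_a^\circ$ | $1+\frac14u^\top v_a^\circ$ |

Users of the first type have affine links. For $u=\pm e_j$, we have $u^\top\tilde v_a=\pm\psi(\pm u^\top v_a)$, which is a smooth increasing function of $u^\top v_a$ with a smooth inverse. Hence all users satisfy Assumption 2 for large $B$. Because of the users of the first type, Assumption 3 holds with probability $1-O(1/N)$.

Each $f$ has mean 1 over the items. In both populations, the vector $f-1$ has a symmetric distribution, and
$$\mathbb E\,(f(a)-1)(f(b)-1)=\frac1{32r}\big(v_a^{\circ\top}v_b^\circ+\tilde v_a^{\circ\top}\tilde v_b^\circ\big).$$
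Thus all joint moments of $f$ of order at most three agree. By Lemma 1, the two probabilities of any value of $P_i$ have ratio $1+O(1/M)$. The KL divergence between the two laws of the whole data is therefore $O(N/M^2)$. For $N\le cM^2$ with $c$ small, their total variation distance is at most $1/10$.

It remains to show that no output fits both embeddings. The $r+2$ functions given by $1$, the $r$ coordinates, and $\psi$ of the first coordinate are linearly independent on $\Omega$. So, for large $M$, the Gram matrix of their values on the items has smallest eigenvalue at least a constant. These vectors cannot all be arbitrarily close to the span of $1$ and the coordinates of $\hat V$, which has dimension at most $r+1$. Hence, for every $\hat V$,
$$\max\{\ell(\hat V,V),\ell(\hat V,\tilde V)\}\ge c .$$

Under one of the two populations, the estimator therefore has loss at least $c$ with probability at least $9/20$. Discarding the user configurations that violate Assumption 3 costs $O(1/N)$. Some deterministic admissible configuration thus has failure probability at least $1/3$. ∎

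## References

Arora, S.; Li, Y.; Liang, Y.; Ma, T.; and Risteski, A. 2016. A latent variable model approach to PMI-based word embeddings. *TACL* 4.

Blaschke, W., and Bol, G. 1938. *Geometrie der Gewebe*. Springer.

Cao, S.; Liang, P.; and Valiant, G. 2023. One-sided matrix completion from two observations per row. *ICML*.

Fan, J., and Gijbels, I. 1996. *Local Polynomial Modelling and Its Applications*. Chapman & Hall.

Ganti, R.; Balzano, L.; and Willett, R. 2015. Matrix completion under monotonic single index models. *NeurIPS*.

Guédon, O., and Vershynin, R. 2016. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

Härdle, W., and Stoker, T. M. 1989. Investigating smooth multiple regression by the method of average derivatives. *JASA* 84.

Huang, C., and Gu, Y. 2026. From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

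Huang, Q.; Kakade, S. M.; Kong, W.; and Valiant, G. 2018. Recovering structured probability matrices. *ITCS*.

Negahban, S.; Oh, S.; Thekumparampil, K. K.; and Xu, J. 2018. Learning from comparisons and choices. *JMLR* 19.

Neyman, J., and Scott, E. L. 1948. Consistent estimates based on partially consistent observations. *Econometrica* 16.

Rendle, S.; Freudenthaler, C.; Gantner, Z.; and Schmidt-Thieme, L. 2009. BPR: Bayesian personalized ranking from implicit feedback. *UAI*.

Wang, C.; Zhu, H.; Zhu, C.; Qin, C.; and Xiong, H. 2020. SetRank: A setwise Bayesian approach for collaborative ranking from implicit feedback. *AAAI*.

Wu, L.; Hsieh, C.-J.; and Sharpnack, J. 2018. SQL-Rank: A listwise approach to collaborative ranking. *ICML*.

Zhang, H. R.; Zhang, Z.; Nguyen, H. L.; and Lan, G. 2026. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
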